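\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Proposition,sibling=lemma]{proposition}
\declaretheorem[name=Corollary,sibling=lemma]{corollary}
\declaretheorem[name=Fact,sibling=lemma]{fact}
\declaretheorem[name=Remark,sibling=lemma,style=remark]{remark}

\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{Multiclass Sample Compression Meets the\\ Alon-Saks-Seymour Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

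\begin{document}
\maketitle

\begin{abstract}
Pabbaraju's optimal refutation of the Alon-Saks-Seymour conjecture yields concept classes of dimension one over $c$ labels that need sample compression schemes of size $\Omega(\sqrt{\log c})$. The published upper bound in terms of $c$ is $(\log c)^{2+o(1)}$, and the standard reduction to binary classes would give only $O(\log c)$ even under the sample compression conjecture. We show that the square root is the right answer, up to an additive $\log^* m$ for samples of size $m$. Every class of DS dimension one, finite or infinite, has a scheme of size $O(\sqrt{\log c}+\log^* m)$, and every class of Natarajan dimension one has a scheme of size $O(\sqrt{\log c\log\log c}+\log^* m)$. The proof has two new ingredients: a dichotomy that trades side information for quadratically fewer examples, and a theorem that classes of Natarajan dimension one have spanning trees whose average crossing number does not depend on the size of the class. As applications, we obtain: (a) a tight $O(d\sqrt{\log c})$ bound for classes of DS dimension $d$ with up to $2^{2^{\sqrt{\log c}}}$ concepts, and (b) a tight bound on the compression of partial classes in terms of the size of a disambiguation.
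\end{abstract}

\section{Introduction}
\label{sec:intro}

Our starting point is a question of \citet{pab24}, which was partially answered by \citet{pab26ass}. We first fix the terms in which it is asked.

\paragraph{Sample Compression.} Let $\mcC\subseteq[c]^{\mcX}$ be a class of concepts over $c\ge2$ labels. An \textit{example} is a pair $(x,y)\in\mcX\times[c]$. A \textit{sample} is a nonempty finite set $S$ of examples that is consistent with some concept in $\mcC$. A \textit{message} for $S$ consists of a sequence of examples from $S$, repetitions allowed, and a string of bits. Its size is the sum of the two lengths.\footnote{If the examples must be sent as an unordered set, a message of size $k$ needs $O(k\log k)$ further bits, and no further examples.} A \textit{sample compression scheme} \citep{lw86} is a reconstructor that maps messages to functions $\mcX\to[c]$. It has size $k(m)$ if every sample of at most $m$ examples has a message of size at most $k(m)$ whose reconstruction is consistent with the whole sample.

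A finite set $W\subseteq\mcX$ is \textit{Natarajan-shattered} if one can pick two labels at each point of $W$ so that $\mcC$ realizes all $2^{|W|}$ combinations \citep{nat89}. It is \textit{DS-shattered} if $\mcC|_W$ has a nonempty subset in which every member has, for every $x\in W$, a neighbor that differs from it exactly at $x$ \citep{dss14}. The two dimensions are the largest sizes of such sets, and the first never exceeds the second. Dimension one has a simple description. For $x\ne x'$, let $G_{x,x'}$ be the bipartite graph with edges $(a(x),a(x'))$, $a\in\mcC$. The Natarajan dimension is at most one if no $G_{x,x'}$ has a $4$-cycle, and the DS dimension is at most one if every $G_{x,x'}$ is a forest.

\paragraph{Question.} For classes of a fixed dimension, how does the optimal size of a sample compression scheme grow with the number of labels $c$?
\medskip

Using the optimal refutation of the Alon-Saks-Seymour conjecture, \citet[Theorem~5]{pab26ass} gave classes of DS dimension one for which every scheme has size
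\begin{equation}
\label{eqn:lower}
\Omega\big(\sqrt{\log c}\big).
\end{equation}
The known upper bounds in terms of $c$ come from a reduction to binary classes \citep{dmy16}, which turns Natarajan dimension $d$ into VC dimension $O(d\log c)$. Together with the scheme of \citet{my16}, this gives size $c^{O(d)}$. Together with the recent near-quadratic scheme of \citet{cai26}, it gives
\begin{equation}
\label{eqn:upper}
O\big((d\log c)^2\log^2(d\log c)\big).
\end{equation}
Even a proof of the sample compression conjecture would bring this route down only to $O(d\log c)$. In terms of the sample size, $O(d\log m)$ is achievable at DS dimension $d$, and this is optimal when $c$ is unrestricted \citep{pab26opt}.

\subsection{The Square Root is Optimal}

Our main result shows that the exponent in \eqref{eqn:lower} is correct.

\begin{restatable}[Dimension One]{theorem}{DimensionOne}
\label{thm:main}
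Let $\mcC\subseteq[c]^{\mcX}$ be any class, finite or infinite.
\begin{enumerate}
\item[(a)] If $\mcC$ has DS dimension one, it has a sample compression scheme of size $O(\sqrt{\log c}+\log^* m)$.
\item[(b)] If $\mcC$ has Natarajan dimension one, it has a sample compression scheme of size\\ $O(\sqrt{\log c\,\log\log c}+\log^* m)$.
\end{enumerate}
\end{restatable}

Here and below, logarithms are in base two, and $\log\log t$ and $\log^*t$ are understood to be at least $1$. The bound \eqref{eqn:lower} already holds for samples of size $2^{O(\sqrt{\log c})}$. So, for infinitely many $c$, the worst-case compression size at DS dimension one is $\Theta(\sqrt{\log c})$ for every $m$ from that point up to a tower of twos of height $\sqrt{\log c}$. Throughout this range, Theorem~\ref{thm:main} improves \eqref{eqn:upper} to its fourth root. Note that the message has far fewer entries than there are bits in a single label.

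\subsection{Light Spanning Trees}

What allows Theorem~\ref{thm:main} to ignore the size of the class is a structural result. A point $x$ \textit{cuts} a pair of concepts $\{a,a'\}$ if $a(x)\ne a'(x)$.

\begin{restatable}[Light Spanning Trees]{theorem}{LightTrees}
\label{thm:trees}
Let $\mcX$ be finite and let $\mcC\subseteq[c]^{\mcX}$ have Natarajan dimension at most one. There is a distribution over spanning trees on the vertex set $\mcC$ such that every $x\in\mcX$ cuts $O(c^7\log^2c)$ edges in expectation.
\end{restatable}

Spanning trees with few crossings are a classical tool in range searching \citep{welzl88,cw89}. The classical argument uses only that the number of patterns on $t$ points is linear in $t$, and it loses a factor of $\log|\mcC|$. Under that hypothesis alone the loss is unavoidable (Remark~\ref{rem:log}). Theorem~\ref{thm:trees} says that forbidding $4$-cycles removes it.

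\subsection{Application: Higher Dimensions}

For every DS dimension, we get the analogous bound for finite classes.

\begin{restatable}[Higher Dimensions]{theorem}{Higher}
\label{thm:higher}
Every class of $N$ concepts over $c$ labels with DS dimension $d\ge1$ has a sample compression scheme of size
\[
O\Big(d\big(\sqrt{\log c}+\log\log N\big)\Big).
\]
For infinitely many $c$ and all $1\le d\le2^{\sqrt{\log c}}$, some class with DS dimension at most $d$ and $\log\log N=O(\sqrt{\log c})$ requires size $\Omega(d\sqrt{\log c})$.
\end{restatable}

The lower bound is a product of copies of the construction behind \eqref{eqn:lower}, as in \citet{pab26opt}. For binary classes, a doubly logarithmic dependence on $N$ goes back to \citet{mswy15}; see also the recent preprint arXiv:2612.25653 on finite binary classes. The point of Theorem~\ref{thm:higher} is its dependence on $c$.

\subsection{Application: Partial Concept Classes}

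A \textit{disambiguation} of a partial class $\mathcal P\subseteq\{0,1,*\}^{\mcX}$ is a set of total functions that contains one consistent with each sample of $\mathcal P$. \citet{ahhm21} showed that a small compression scheme yields a small disambiguation, and this is how \eqref{eqn:lower} is proved. In the other direction, one can name a member of a disambiguation of size $M$ with $\log M$ bits. We can do quadratically better.

\begin{corollary}[Partial Classes]
\label{cor:partial}
A partial class of VC dimension $d\ge1$ with a disambiguation of size $M$ has a sample compression scheme of size $O(d+\sqrt{d\log M})$.
\end{corollary}

This is tight for the partial class of \citet{pab26ass}, where $d=1$, $M=2^{\Theta(n^2)}$ and the optimal size is $\Theta(n)$. More generally, a partial class of VC dimension one that needs size $k$ has no disambiguation of size $2^{o(k^2)}$. The quadratic gap in that construction is thus forced.

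\subsection{What Remains Open}

We have not removed the term $\log^*m$. Hence for samples beyond tower size, Theorem~\ref{thm:main} does not settle the question. In part (b), a factor $\sqrt{\log\log c}$ also separates the two bounds. In dimension two and above, our bound depends on $N$ and says nothing about infinite classes. In particular, we make no progress on the binary sample compression conjecture.

\section{Overview of Techniques}
\label{sec:overview}

The scheme is built in two steps. First we find a message with very few examples and $O(\log c)$ bits. Then we replace the bits by about $\sqrt{\log c}$ examples. Section~\ref{sec:trade} carries out the replacement, and Sections~\ref{sec:trees} and~\ref{sec:locate} construct the message.

\paragraph{Trading Bits for Examples.} Suppose a weak learner needs only a constant number of examples. \citet{my16} take a majority vote of weak hypotheses, and the number of votes they need is the dual VC dimension of those hypotheses. We measure this dimension on the given sample and compare it with a threshold $K$. If it is smaller than $K$, their argument compresses the sample to size $O(K)$. Otherwise there are $K$ weak hypotheses on which the examples of the sample show all $2^K$ patterns of errors. This failure is itself useful. Once the reconstructor has those hypotheses, the compressor can transmit any $K$ bits by sending one example with the right pattern. So $b$ bits cost $K+b/K$ examples, and we take $K=\sqrt b$. \citet{chernikov26} also uses examples as addresses, in a different way, for proper compression.

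At Natarajan dimension one, a constant number of examples need not suffice for weak learning \citep{bcdmy22}. We instead keep a menu of candidate labels at every point, as in that work. A graph without $4$-cycles is sparse, which lets us shrink the menus from size $L$ to about $\sqrt L$. We apply the dichotomy in each of the resulting $\log\log c$ stages.

\paragraph{Locating a Consistent Concept.} Take any spanning tree on the class. If some concept is inconsistent with the sample, then some edge joins a consistent concept to an inconsistent one, and a point $x$ of the sample cuts that edge. Sending $x$ reduces the search to the endpoints of the edges that $x$ cuts. In dimension one, the classical trees reduce $n$ candidates to $c^{O(1)}\log^2n$. Repeating this reaches $c^{O(1)}$ candidates after $O(\log^*n)$ examples, and $O(\log c)$ bits then select one of them. For an infinite class this recursion never starts. Theorem~\ref{thm:trees} supplies a first step that leaves $(cm)^{O(1)}$ candidates, however large the class is.

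\paragraph{Light Spanning Trees.} By the minimax theorem, it suffices to bound the length of a minimum spanning tree in every weighted Hamming metric. Packing bounds the length contributed by each dyadic scale, and summing over the scales is what costs a logarithm. We show that a point is needed at only a bounded number of scales. Consider a point $x$ and two labels at $x$, and look at the closest pair of concepts that switches between those labels. The distance of this pair is the scale at which the switch belongs. If a long tree edge made many switches belonging to much smaller scales, then Ramsey's theorem and the absence of $4$-cycles would produce a concept lying between its endpoints. That is impossible in a minimum spanning tree. So each edge consists almost entirely of switches of about its own scale, and we charge it to those.

\section{Standard Facts}
\label{sec:facts}

We use the minimax theorem, the Sauer-Shelah lemma and the following results.

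\begin{fact}[{\citealp{nat89}}]
\label{fact:nat}
If $\mcC\subseteq[c]^{\mcX}$ has Natarajan dimension at most $d$, then $\mcC$ has at most $(c^2t)^d$ restrictions to any set of $t\ge1$ points.
\end{fact}

\begin{fact}[{\citealp{vc71,hw87}}]
\label{fact:sampling}
There is an integer $C_0$ with the following property. Consider a family of subsets of a finite probability space, with VC dimension at most $D$, where $D\ge1$ is an integer.
\begin{enumerate}
\item[(i)] Some sequence of $C_0D$ elements approximates the measure of every set to within $1/8$.
\item[(ii)] For $0<\theta\le1/2$, some $C_0(D/\theta)\log(1/\theta)$ or fewer elements meet every set of measure at least $\theta$.
\end{enumerate}
\end{fact}

\begin{fact}[{\citealp{haussler95}; this form is in \citealp{mustafa16}}]
\label{fact:packing}
Let $\mathcal F$ be a family of subsets of a finite probability space, with VC dimension at most $v$, where $v\ge1$. Suppose the symmetric difference of any two members has measure at least $\delta$. Then $|\mathcal F|$ is at most twice the largest number of traces of $\mathcal F$ on a set of at most $\lceil4v/\delta\rceil$ elements.
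\end{fact}

A \textit{weak learner with $s$ examples} assigns a function $h_T:\mcX\to[c]$ to each sequence $T$ of $s$ examples, so that for every sample $S$ and every distribution $q$ on $S$, some $T\in S^s$ satisfies $\Pr_{(x,y)\sim q}[h_T(x)\ne y]\le1/4$.

\begin{fact}[{\citealp[Corollary~1.1]{pab26opt}; \citealp{ahhm21}}]
\label{fact:weak}
Classes of DS dimension $d\ge1$, and partial classes of VC dimension $d\ge1$, have weak learners with $O(d)$ examples.
\end{fact}

We record two consequences of Fact~\ref{fact:nat} for a class of Natarajan dimension at most $d$, where $d\ge1$. The sets $\{(x,a(x)):x\in\mcX\}$, for $a\in\mcC$, have at most $(c^2t)^d$ traces on any $t$ examples. So their VC dimension is at most
\begin{equation}
\label{eqn:v}
v=O(d\log(cd)).
\end{equation}
By the bound of \citet{assouad83}, the dual sets $\mcC_{x,y}=\{a\in\mcC:a(x)=y\}$ then have VC dimension at most
\begin{equation}
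\label{eqn:vstar}
v^*=2^{v+1}=(cd)^{O(d)}.
\end{equation}
In particular, they have at most $(n+1)^{v^*}$ traces on any $n$ concepts.

\section{Trading Bits for Examples}
\label{sec:trade}

Fix a family of samples, such as all samples of size at most $m$. An \textit{$(e,b)$-scheme} for the family is a scheme whose messages have $e$ examples and $b$ bits. Shorter messages can always be padded. In this section we get rid of the bits.

\begin{lemma}[Dichotomy]
\label{lem:dichotomy}
Let $\Omega$ and $S$ be nonempty finite sets, with a relation ``$\omega$ serves $z$'' between them. Suppose that for every distribution $q$ on $S$, some $\omega\in\Omega$ serves a set of $q$-measure at least $\alpha$. Then for every integer $K\ge1$, at least one of the following holds.
\begin{enumerate}
\item[(A)] There are $\omega_1,\dots,\omega_{C_0K}$ such that every $z\in S$ is served by at least an $\alpha-1/8$ fraction of them.
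\item[(B)] There are $\omega_1,\dots,\omega_K$ such that every $\sigma\in\{0,1\}^K$ equals $(\mathbf 1[\omega_i\text{ serves }z])_{i\le K}$ for some $z\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega_z$ be the set of elements that serve $z$. If the family $\{\Omega_z\}_{z\in S}$ shatters $K$ elements, then (B) holds. Otherwise its VC dimension is less than $K$. By the minimax theorem, some distribution on $\Omega$ gives every $\Omega_z$ measure at least $\alpha$. Now (A) follows from Fact~\ref{fact:sampling}(i).
\end{proof}

Suppose that (B) holds, that $S$ is a sample, and that the reconstructor can evaluate the relation on any example it receives. Then, after sending $\omega_1,\dots,\omega_K$, the compressor can transmit any $b$ bits by $\lceil b/K\rceil$ examples of $S$. We call this the \textit{channel}.

\begin{proposition}
\label{prop:trade}
If there is a weak learner with $s$ examples, then every $(e,b)$-scheme with $b\ge1$ yields a scheme of size $O(e+s+\sqrt{sb})$.
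\end{proposition}
\begin{proof}
Let $K=\lceil\sqrt{b/s}\rceil$. Given $S$, let $\Omega=S^s$, and say that $T$ serves $(x,y)$ if $h_T(x)=y$. Apply Lemma~\ref{lem:dichotomy} with $\alpha=3/4$, and use one bit to announce the case.

In case (A), send $T_1,\dots,T_{C_0K}$. At every point of $S$, at least $5/8$ of the functions $h_{T_i}$ are correct, so their plurality vote is consistent with $S$. In case (B), send $T_1,\dots,T_K$ and the $e$ examples of the given scheme, and transmit its $b$ bits through the channel. The size is $O(e+sK+b/K)$ in both cases.
\end{proof}

\begin{proposition}
\label{prop:trade-nat}
Let $\mcX$ be finite and let $\mcC$ have Natarajan dimension at most one. For every integer $K\ge1$, every $(e,b)$-scheme yields a scheme of size
\[
O\big(e+K(\log\log c+\log K)+b/K\big).
\]
\end{proposition}
\begin{proof}
A \textit{menu of size $L$} assigns to each $x\in\mcX$ a set $M(x)$ of at most $L$ labels, with $y\in M(x)$ for all $(x,y)\in S$. We proceed in stages, and at each stage the reconstructor knows a menu. The first is $M(x)=[c]$. Every stage applies Lemma~\ref{lem:dichotomy}. The first time case (B) occurs, we announce the stage, send the elements $\omega_i$, and finish by sending the $e$ examples and using the channel.

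\paragraph{Shrinking the menu.} For $x\ne x'$, restrict $G_{x,x'}$ to $M(x)\times M(x')$. This graph has no $4$-cycle. In a subgraph of minimum degree $D\ge1$, each vertex therefore has at least $D(D-1)$ vertices at distance two, all on its own side. Hence $D(D-1)<L$, and $D\le2\sqrt L$. Repeatedly removing a vertex of minimum degree gives an orientation with all outdegrees at most $2\sqrt L$. Fix one such orientation for each unordered pair $\{x,x'\}$, by a rule depending only on the menu.

For an example $z=(x,y)\in S$ and a point $x'\ne x$, let $N_z(x')$ be the set of out-neighbors of $y$ in $M(x')$. Put $N_z(x)=\{y\}$. Say that $z$ serves $(x',y')$ if $y'\in N_z(x')$. Every example of $S$ serves itself. Any two distinct examples of $S$ form an edge, so one of them serves the other. Thus, for independent $z,z'\sim q$, the probability that $z$ serves $z'$ is at least $1/2$, and Lemma~\ref{lem:dichotomy} applies with $\Omega=S$ and $\alpha=1/2$.

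In case (A), we send the $C_0K$ examples $z_i$. Then $M'(x')=\bigcup_iN_{z_i}(x')$ is a menu of size $B\sqrt L$, where $B=2C_0K$. By induction, the menu has size at most $B^2c^{2^{-t}}$ after $t$ stages. After $\lceil\log\log c\rceil$ stages, it has size $L=2B^2$.

\paragraph{The last stage.} Choose $s=O(\log L)$ with $\log(L^2s)\le s/4$. For a sequence $\xi\in\mcX^s$, let $P(\xi)$ be the set of vectors $(a(\xi_1),\dots,a(\xi_s))$, for $a\in\mcC$, that lie in $\prod_jM(\xi_j)$. Renaming the labels in each coordinate and using Fact~\ref{fact:nat} gives $|P(\xi)|\le L^2s$.

Let $\Omega=S^s\times[s]$. For $\omega=(T,i)$ with $T=((x_j,y_j))_{j\le s}$, define $h_\omega(x)$ as follows. Let $\xi$ be $(x_1,\dots,x_s)$ with $x_i$ replaced by $x$. Among the vectors of $P(\xi)$ that begin with $y_1,\dots,y_{i-1}$, output a most common $i$th entry. Ties and empty sets are resolved by a fixed rule that does not look at $(x_i,y_i)$.

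For fixed $T\in S^s$, each index $i$ with $h_{(T,i)}(x_i)\ne y_i$ at least halves the set of vectors that agree with the labels so far, and this set always contains $(y_1,\dots,y_s)$. So there are at most $\log(L^2s)\le s/4$ such indices. Now draw $T\sim q^s$ and a uniform $i$. The function $h_{(T,i)}$ does not depend on the $i$th example, so its expected error under $q$ is at most $1/4$. Lemma~\ref{lem:dichotomy} thus applies with $\alpha=3/4$, where $\omega$ serves $(x,y)$ if $h_\omega(x)=y$. In case (A), we send the $C_0K$ elements $\omega_i$ and take a plurality vote.

The shrinking stages cost $O(K\log\log c)$ in total, and the last stage costs $O(Ks)$. If case (B) occurs, we pay a further $O(e+b/K+\log\log c)$.
\end{proof}

\section{Light Spanning Trees}
\label{sec:trees}

This section is devoted to the proof of Theorem~\ref{thm:trees}.

\LightTrees*

Give each point a weight $w(x)>0$. For two concepts, let
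\[
\Delta(a,a')=\{x:a(x)\ne a'(x)\},\qquad\dist(a,a')=w(\Delta(a,a')).
\]
Let $\mcT$ be a minimum spanning tree on $\mcC$ for this metric. We will show that
\begin{equation}
\label{eqn:mst}
\sum_{\{a,a'\}\in\mcT}\dist(a,a')\le O(c^7\log^2c)\cdot w(\mcX).
\end{equation}
By continuity, this extends to nonnegative weights. The left side is the $w$-weighted number of cuts, so the minimax theorem then gives Theorem~\ref{thm:trees}.

We use two standard properties of $\mcT$. Both follow by exchanging one edge.
\begin{enumerate}
\item[(M1)] If $\{b,b'\}\in\mcT$, no concept is at distance less than $\dist(b,b')$ from both $b$ and $b'$.
\item[(M2)] If the edges of length at least $r$ are deleted from $\mcT$, then concepts in different components are at distance at least $r$.
\end{enumerate}

\subsection{Switches}

A \textit{switch} is a pair $\pi=(x,\{y,y'\})$ with $y\ne y'$, and its weight is $w(x)$. A pair of concepts $\{a,a'\}$ \textit{makes} $\pi$ if $\{a(x),a'(x)\}=\{y,y'\}$. We only consider switches made by some pair, and write $\gap(\pi)>0$ for the least distance of a pair that makes $\pi$.

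\begin{lemma}[Locality]
\label{lem:local}
If $\{a,a'\}$ and $\{b,b'\}$ make a common switch, then all four concepts agree outside $\Delta(a,a')\cup\Delta(b,b')$.
\end{lemma}
\begin{proof}
Let the switch be at $x$, and let $x'$ lie outside both sets. Then $a(x')=a'(x')$ and $b(x')=b'(x')$. If these two labels were different, the four concepts would form a $4$-cycle in $G_{x,x'}$.
\end{proof}

\subsection{Packing the Edges of One Scale}

Let $v=O(\log c)$ be as in \eqref{eqn:v}, and put $P=8vc^3$. For a set $F$ of edges, let $\widetilde w(F)$ be the total weight of the distinct switches made by edges of $F$.

\begin{lemma}[Local Packing]
\label{lem:hall}
If $F\subseteq\mcT$ consists of edges of length at least $r$, then $r|F|\le P\,\widetilde w(F)$.
\end{lemma}
\begin{proof}
Call two edges of $F$ adjacent if they make a common switch. Both sides of the inequality are additive over the connected components of this relation, so we may assume that $F$ is nonempty and connected. Let $U$ be the union of the sets $\Delta(a,a')$ over $\{a,a'\}\in F$. Then $r\le w(U)\le\widetilde w(F)$. Applying Lemma~\ref{lem:local} along chains of adjacent edges shows that all endpoints of edges in $F$ agree outside $U$.

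The edges of $F$ form a forest on the components in (M2), so they touch more than $|F|$ of those components. Choose one endpoint in each component touched. We obtain $j>|F|$ concepts, any two of which differ on a subset of $U$ of weight at least $r$.

Give each $(x,y)\in U\times[c]$ measure $w(x)/(c\,w(U))$. The sets $\{(x,a(x)):x\in U\}$ of the chosen concepts pairwise differ in measure at least $\delta=2r/(c\,w(U))$. By Facts~\ref{fact:packing} and~\ref{fact:nat},
\[
j\le2c^2\left\lceil\frac{2vc\,w(U)}r\right\rceil\le\frac{P\,w(U)}r.\qedhere
\]
\end{proof}

\subsection{Long Edges Make Few Short Switches}

Set
\[
\eta=\frac1{4P},\qquad R=3\,(c^2)!,\qquad\eps=\frac\eta{4R^3}.
\]
Then $\log(1/\eps)=O(c^2\log c)$. By the usual bound in Ramsey's theorem, every coloring of the pairs of $[R]$ with $c^2$ colors has a monochromatic triangle.

\begin{lemma}[Short Switches]
\label{lem:short}
Let $\{b,b'\}\in\mcT$ have length $r$. The switches made by $\{b,b'\}$ that have gap at most $\eps r$ have total weight at most $\eta r$.
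\end{lemma}
\begin{proof}
Let $Z\subseteq\Delta(b,b')$ be the set of points at which these switches occur, and suppose that $w(Z)>\eta r$. For each $x\in Z$, choose concepts $a_x,a'_x$ with
\[
a_x(x)=b(x),\qquad a'_x(x)=b'(x),\qquad w(D_x)\le\eps r,\quad\text{where }D_x=\Delta(a_x,a'_x).
\]
We will show that some $a_x$ violates (M1).

Let $\mu$ be the distribution on $Z$ proportional to $w$, and draw $x_1,\dots,x_R$ independently from $\mu$. For $i\ne j$, we have $\Pr[x_j\in D_{x_i}]\le\eps/\eta$. So with probability at least $1-R^2\eps/\eta\ge1/2$,
\begin{equation}
\label{eqn:generic}
x_j\notin D_{x_i}\quad\text{for all }i\ne j.
\end{equation}
Assume \eqref{eqn:generic}. The points are then distinct, because $x\in D_x$.

\paragraph{Finding a concept between $b$ and $b'$.} Color each pair $i<j$ by $(a_{x_i}(x_j),a_{x_j}(x_i))\in[c]^2$. Take a monochromatic triangle $i<j<k$, with color $(t,t')$. By \eqref{eqn:generic}, the values of the relevant concepts at $x_i$ and $x_k$ are as follows.
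\[
\begin{array}{c|ccc|c|ccc}
 & b & a_{x_i} & a_{x_k} & a_{x_j} & b' & a'_{x_i} & a'_{x_k}\\ \hline
x_i & b(x_i) & b(x_i) & t' & t' & b'(x_i) & b'(x_i) & t'\\
x_k & b(x_k) & t & b(x_k) & t & b'(x_k) & t & b'(x_k)
\end{array}
\]
The first four columns do not form a $4$-cycle, so $t'=b(x_i)$ or $t=b(x_k)$. The last four do not either, so $t'=b'(x_i)$ or $t=b'(x_k)$. Since $b$ and $b'$ differ at both points, $a_{x_j}$ must agree with $b$ at one of $x_i,x_k$ and with $b'$ at the other.

\paragraph{Averaging.} For $x\in Z$, let $\beta(x)$ and $\beta'(x)$ be the $\mu$-measures of the sets on which $a_x$ agrees with $b$ and with $b'$, respectively. The previous paragraph and a union bound over ordered triples of distinct indices give
\[
R^3\cdot\E_{x\sim\mu}[\beta(x)\beta'(x)]\ge\frac12.
\]
So some $x\in Z$ has both $\beta(x)$ and $\beta'(x)$ at least $1/(2R^3)$. By Lemma~\ref{lem:local}, $a_x$ agrees with $b$ outside $\Delta(b,b')\cup D_x$. Therefore
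\[
\dist(a_x,b)\le r-\beta(x)w(Z)+w(D_x)\le r-\frac{\eta r}{2R^3}+\eps r<r.
\]
In the same way $\dist(a_x,b')<r$, contradicting (M1).
\end{proof}

\subsection{Concluding by Summing over the Scales}

For $i\in\mathbb Z$, let $F_i$ be the set of edges of $\mcT$ with length in $[2^i,2^{i+1})$. Let $A_i$ be the total weight of the switches whose gap lies in $(\eps2^i,2^{i+1})$. A switch made by an edge of $F_i$ is either counted in $A_i$ or has gap at most $\eps2^i$. By Lemma~\ref{lem:short}, those of the second kind have total weight at most $\eta2^{i+1}|F_i|$. Lemma~\ref{lem:hall} now gives
\[
2^i|F_i|\le P\big(A_i+\eta2^{i+1}|F_i|\big)=PA_i+\tfrac12\,2^i|F_i|,
\]
and so $2^i|F_i|\le2PA_i$. Each switch is counted in at most $\log(1/\eps)+2$ of the numbers $A_i$, and there are at most $c^2$ switches at each point. The length of $\mcT$ is therefore at most
\[
\sum_i2^{i+1}|F_i|\le4P\sum_iA_i\le4Pc^2\big(\log(1/\eps)+2\big)\,w(\mcX)=O(c^7\log^2c)\cdot w(\mcX).
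\]
This proves \eqref{eqn:mst}, and with it Theorem~\ref{thm:trees}.\qed

\begin{remark}[Linear Growth is Not Enough]
\label{rem:log}
Let the points be the $n$ leaves of a complete binary tree, and let the concepts be the indicators of its subtrees. There are at most $2t$ patterns on any $t$ points. With unit weights, each of the $n/2^h$ concepts of height $h$ is at distance at least $2^{h-1}$ from every other concept. So every spanning tree has length $\Omega(n\log n)$, and the conclusion of Theorem~\ref{thm:trees} fails. This class has dimension two.
\end{remark}

\section{Locating a Consistent Concept}
\label{sec:locate}

Throughout this section, $\mcX$ is finite. We rely on the following observation.
\begin{quote}
$(\star)$ If a tree on a set of concepts has one vertex that is consistent with $S$ and another that is not, then some point of $S$ cuts an edge with a consistent endpoint.
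\end{quote}
Indeed, some edge has exactly one consistent endpoint, and its endpoints differ at a point of $S$.

\subsection{Reducing the Class to a Short List}

\begin{lemma}[Short Lists]
\label{lem:lists}
Let $\mcC$ have Natarajan dimension at most one, and let $m\ge1$. There are lists $L_x\subseteq\mcC$, one for each $x\in\mcX$, of size $(cm)^{O(1)}$, such that every sample of at most $m$ examples has a point $x$ for which $L_x$ contains a consistent concept.
\end{lemma}
\begin{proof}
Fix $a_0\in\mcC$ and put it in every list. Draw a tree from Theorem~\ref{thm:trees}, and let $f=c^{O(1)}$, $f\ge1$, be the bound there. Let $\ell_x(a)$ be the expected number of edges that contain $a$ and are cut by $x$. This is a measure on $\mcC$ of total mass at most $2f$.

Let $V_S$ be the set of concepts consistent with $S$, and suppose that $|S|\le m$ and $a_0\notin V_S$. By $(\star)$, the sum of $\ell_x(V_S)$ over the points $x$ of $S$ is at least $1$. So for one of these points, $V_S$ has probability at least $\theta=1/(2fm)$ under the normalization of $\ell_x$.

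Each $V_S$ is an intersection of at most $m$ sets $\mcC_{x,y}$. If such intersections shatter $t$ concepts, then $2^t\le(t+1)^{v^*m}$, where $v^*=c^{O(1)}$ by \eqref{eqn:vstar}. So they have VC dimension $(cm)^{O(1)}$. For each $x$ with $\ell_x\ne0$, Fact~\ref{fact:sampling}(ii) gives $(cm)^{O(1)}$ concepts that meet every $V_S$ of probability at least $\theta$. Add these to $L_x$.
\end{proof}

\subsection{Shrinking a List}

The next lemma is the reweighting argument of \citet{welzl88}. We include its proof to track the dependence on $c$ and $d$.

\begin{lemma}
\label{lem:welzl}
Let $V\subseteq[c]^{\mcX}$ consist of $n\ge2$ concepts and have Natarajan dimension at most $d$, where $d\ge1$. Then $V$ has a spanning tree in which every point cuts at most
\[
O\big(c^2n^{1-1/d}\log^2n\big)+(cd)^{O(d)}\log n
\]
edges.
\end{lemma}
\begin{proof}
We first show that for any distribution $p$ on $\mcX$, any $j\ge2$ concepts of $V$ include a pair that is cut with probability at most
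\[
\delta_j=4c^2j^{-1/d}\ln j.
\]
This is trivial if $j^{1/d}\le c^2$. Otherwise, draw $t=\lceil j^{1/d}/c^2\rceil-1\ge j^{1/d}/(2c^2)$ points from $p$. As $(c^2t)^d<j$, Fact~\ref{fact:nat} shows that some pair always agrees on all of them. If every pair is cut with probability at least $\delta$, then $1\le j^2e^{-\delta t}$, which gives $\delta\le\delta_j$.

Next, identify points that receive the same label from every concept of $V$. A point is determined by its $c$ sets $V\cap\mcC_{x,y}$. So by \eqref{eqn:vstar}, the number $X$ of points that remain satisfies $\log X\le cv^*\log(n+1)$.

Give every point weight $1$. For $j=n,\dots,2$, choose among the $j$ remaining concepts a pair that is cut by at most a $\delta_j$ fraction of the weight. Join the pair by an edge, discard one endpoint, and double the weight of every point that cuts the edge. The edges form a spanning tree, and the final total weight is at most $X\exp(\sum_j\delta_j)$. A point that cuts $\kappa$ edges has final weight $2^\kappa$. The lemma follows, since $\sum_{j\le n}j^{-1/d}\le n^{1-1/d}(1+\ln n)$.
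\end{proof}

\begin{proposition}
\label{prop:locate}
A class of $N$ concepts with Natarajan dimension at most $d$, where $d\ge1$, has an $(e,b)$-scheme with $e=O(d\log\log N)$ and $b=O(d\log(cd))$. For $d=1$, one can take $e=O(\log^*N)$ and $b=O(\log c)$.
\end{proposition}
\begin{proof}
We maintain a subclass $V$ that is known to the reconstructor and contains a concept consistent with $S$. Initially it is the whole class. Fix a tree as in Lemma~\ref{lem:welzl}, and a root, for every subclass. In one step, we send an example $(x,y)\in S$ and replace $V$ by the set consisting of the root and the endpoints of the edges cut by $x$. By $(\star)$, some choice of example preserves the invariant. For an absolute constant $A$, a step reduces the size from $n$ to
\[
n'\le Ac^2n^{1-1/d}\log^2n+(cd)^{Ad}\log n.
\]
Once $|V|\le2^b$, we stop and send the index of a consistent concept in $V$.

Take $b=\lceil A'd\log(cd)\rceil$ for a sufficiently large constant $A'$. If $\log n\ge b$, each of the two terms above is at most $\frac12n^{1-1/(2d)}$. Every step then multiplies $\log n$ by at most $1-1/(2d)$, so $O(d\log\log N)$ steps suffice.

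For $d=1$, we have $n'\le B\log^2n$ with $B=c^{O(1)}$, and we may take $B$ larger than any given constant. While $n\ge2^B$, this gives $n'\le\log^3n$, and two such steps reduce $n$ to at most $\log n$. After $O(\log^*N)$ steps we have $n<2^B$, and one more step gives $n\le B^3$. So we can take $b=\lceil3\log B\rceil$.
\end{proof}

\section{Proofs of the Compression Bounds}
\label{sec:conclude}

It remains to combine the two steps.

\DimensionOne*
\begin{proof}
Fix $m$, and suppose first that $\mcX$ is finite. In both parts, the Natarajan dimension is at most one. Send the example given by Lemma~\ref{lem:lists}, and apply Proposition~\ref{prop:locate} to the list $L_x$. For samples of size at most $m$, this is an $(e,b)$-scheme with
\[
e=O(\log^*c+\log^*m),\qquad b=O(\log c).
\]
For part (a), apply Proposition~\ref{prop:trade} with the weak learner of Fact~\ref{fact:weak}, for which $s=O(1)$. For part (b), apply Proposition~\ref{prop:trade-nat} with $K=\lceil\sqrt{\log c/\log\log c}\,\rceil$. Each gives the stated size, which we call $k$.

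Infinite domains follow by compactness, as in \citet{bdl98}. The reconstructors form a product of copies of $[c]$, with one coordinate for each message and point, and this space is compact. Consider the condition that a given sample $S$ has a successful message of size at most $k$. It involves finitely many coordinates, so it is closed. By the finite case, any finitely many of these conditions with $|S|\le m$ can be met together. Hence they can all be met.

Finally, we remove the need to know $m$. Round $m$ up to a tower of twos, and begin the bit string with the height of that tower in unary. This adds $O(\log^*m)$ bits.
\end{proof}

\Higher*
\begin{proof}
By identifying points on which all concepts behave alike, we may assume that $\mcX$ is finite. The Natarajan dimension is at most $d$. Propositions~\ref{prop:locate} and~\ref{prop:trade}, with Fact~\ref{fact:weak}, give size $O(d\log\log N+d\sqrt{\log(cd)})$. A class of DS dimension $d$ has at least $2^d$ concepts, so $\log d\le\log\log N$, and the upper bound follows. The lower bound is proved in Appendix~\ref{sec:optimality}.
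\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Naming a member of the disambiguation is a scheme with no examples and $\lceil\log M\rceil$ bits. Apply Proposition~\ref{prop:trade} with the weak learner of Fact~\ref{fact:weak}.
\end{proof}

\appendix

\section{Optimality of Theorems~\ref{thm:main} and~\ref{thm:higher}}
\label{sec:optimality}

For completeness, we check that the lower bound of \citet{pab26ass,pab26opt} holds for our messages, in which the examples are ordered.

By \citet[Theorem~3]{pab26ass}, for infinitely many $n$ there is a graph $G$ with $2^{\Theta(n^2)}$ vertices, a partition $\mcX_0$ of its edges into $2^{O(n)}$ bicliques, and chromatic number $2^{\Omega(n^2)}$. Discard isolated vertices. For a vertex $u$, define the concept $a_u$ on $\mcX_0$ to be $0$ or $1$ if $u$ lies on the left or right side of the biclique, and to be a private label $u$ otherwise. This class has $c=2^{\Theta(n^2)}$ labels and DS dimension one \citep{pab24}.

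Let $S_u$ consist of the examples of $a_u$ with label $0$ or $1$. If $u$ and $u'$ are adjacent, then $S_u$ and $S_{u'}$ disagree on the biclique containing that edge. So for any function $h$, the vertices $u$ such that $h$ is consistent with $S_u$ form an independent set. The fractional chromatic number of $G$ is at least $\chi(G)/(1+\ln|V(G)|)$ \citep{lovasz75}. Hence some distribution $\nu$ on the vertices gives every independent set measure $2^{-\Omega(n^2)}$.

Take the product of $d$ copies of the class on disjoint domains, where $d\le2^{\sqrt{\log c}}=2^{O(n)}$. A DS-shattered set has at most one point in each copy, so the product has DS dimension at most $d$. It has $N=|V(G)|^d$ concepts, so $\log\log N=O(n)$. Draw $u_1,\dots,u_d$ independently from $\nu$, and form the sample that equals $S_{u_i}$ on the $i$th copy. Any fixed function is consistent with this sample with probability $2^{-\Omega(dn^2)}$. These samples use at most $2d|\mcX_0|=2^{O(n)}$ different examples, so they have $2^{O(kn)}$ messages of size at most $k$. It follows that $k=\Omega(dn)=\Omega(d\sqrt{\log c})$.

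\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(2021)]{ahhm21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \textit{FOCS}, 2021.

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad. Densit\'e et dimension. \textit{Annales de l'Institut Fourier}, 33(3), 1983.

\bibitem[Ben-David and Litman(1998)]{bdl98}
S.~Ben-David and A.~Litman.
Combinatorial variability of Vapnik-Chervonenkis classes with applications to sample compression schemes. \textit{Discrete Applied Mathematics}, 86(1), 1998.

\bibitem[Brukhim et~al.(2022)]{bcdmy22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability. In \textit{FOCS}, 2022.

\bibitem[Cai et~al.(2026)]{cai26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K. Warmuth.
Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

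\bibitem[Chazelle and Welzl(1989)]{cw89}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension. \textit{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Chernikov(2026)]{chernikov26}
A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

\bibitem[Daniely and Shalev-Shwartz(2014)]{dss14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \textit{COLT}, 2014.

\bibitem[David et~al.(2016)]{dmy16}
O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. In \textit{NeurIPS}, 2016.

\bibitem[Haussler(1995)]{haussler95}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A}, 69(2), 1995.

\bibitem[Haussler and Welzl(1987)]{hw87}
D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \textit{Discrete \& Computational Geometry}, 2, 1987.

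\bibitem[Littlestone and Warmuth(1986)]{lw86}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Lov\'asz(1975)]{lovasz75}
L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \textit{Discrete Mathematics}, 13(4), 1975.

\bibitem[Moran et~al.(2015)]{mswy15}
S.~Moran, A.~Shpilka, A.~Wigderson, and A.~Yehudayoff. Compressing and teaching for low VC-dimension. In \textit{FOCS}, 2015.

\bibitem[Moran and Yehudayoff(2016)]{my16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \textit{Journal of the ACM}, 63(3), 2016.

\bibitem[Mustafa(2016)]{mustafa16}
N.~H. Mustafa. A simple proof of the shallow packing lemma. \textit{Discrete \& Computational Geometry}, 55(3), 2016.

\bibitem[Natarajan(1989)]{nat89}
B.~K. Natarajan. On learning sets and functions. \textit{Machine Learning}, 4, 1989.

\bibitem[Pabbaraju(2024)]{pab24}
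C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \textit{ALT}, 2024.

\bibitem[Pabbaraju(2026a)]{pab26opt}
C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem[Pabbaraju(2026b)]{pab26ass}
C.~Pabbaraju. Optimal unambiguous DNFs and Alon-Saks-Seymour. arXiv:2608.02533, 2026.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory of Probability and Its Applications}, 16(2), 1971.

\bibitem[Welzl(1988)]{welzl88}
E.~Welzl. Partition trees for triangle counting and other range searching problems. In \textit{SoCG}, 1988.

\end{thebibliography}

\end{document}
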